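# Frame-independent topological derivatives without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological derivative for a two-material problem on a manifold involves a reference inclusion $\omega$ and an orthonormal frame of the tangent space. The frame drops out, for all material parameters, if the symmetry group of $\omega$ is irreducible. We show that the converse is false. For surfaces we construct strictly convex real-analytic inclusions that have no symmetry at all, but whose polarisation tensor is scalar at every contrast. They emanate from the disc in a dense set of the directions of constant width. We also construct connected examples without symmetry in every dimension, and convex analytic examples with reducible symmetry group in dimensions $12,18,24,\dots$.

## 1 Introduction

The topological derivative describes the leading response of a shape functional to a small inclusion [6, 19]. In Euclidean space the inclusion is a scaled translate of a reference shape $\omega$. On a manifold one must also decide how to orient it at each point.

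Let $M\subset\mathbf R^d$ be a smooth closed hypersurface of dimension $n=d-1\ge2$. For open $\Omega\subset M$, Gangl and Sturm [8] consider
$$\mathcal J(\Omega)=\alpha_1\int_M|u-u_d|^2+\alpha_2\int_M|\nabla^M(u-u_d)|^2,\qquad -\operatorname{div}^M(\beta_\Omega\nabla^Mu)+\gamma_\Omega u=f_\Omega .$$
The coefficients equal constants $\beta_1,\gamma_1,f_1$ in $\Omega$ and $\beta_2,\gamma_2,f_2$ elsewhere, with $\beta_i,\gamma_i>0$. They compute the derivative $d\mathcal J(\Omega)(q)$ for the inclusion $\exp_q(\varepsilon V\omega)$, where the columns of $V$ form an orthonormal basis of $T_qM$. They observe that $V$ drops out when $\omega$ is a ball and $\alpha_2=0$. This matters because a surface such as the sphere has no continuous frame. We ask the converse question.

> *If the topological derivative is independent of the frame for all material parameters, must a symmetry of $\omega$ be responsible?*

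By Lemma 2.1, the question concerns inclusions whose polarisation tensor is scalar at every contrast $k=\beta_1/\beta_2$. We call them *isotropic*. In the plane, a scalar tensor at one contrast means two real conditions, whereas isotropy means infinitely many.

Invariance under a rotation of order at least three is a well-known sufficient condition in the plane. See [2], and Griesmaier and Hanke [9], who study the tensor as a function of the contrast. Non-radial coated inclusions with vanishing tensor at fixed conductivities were obtained from the implicit function theorem in [12]. Exact constructions valid at all contrasts are known for disconnected sets, namely assemblages of coated spheres [10] and inclusions with several components and a uniform interior field [11, 14, 15]. However, [8] requires $\omega$ to be connected, and a connected Lipschitz inclusion with uniform interior fields is an ellipsoid [13, 14]. To our knowledge, all connected isotropic inclusions in the literature have an irreducible symmetry group.

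We answer the question in the negative. Our main result, Theorem 3.1, does so for surfaces, with strictly convex analytic inclusions whose symmetry group is trivial.

**Structure of the paper.** Section 2 reduces the problem to the vanishing of a sequence of moments. Section 3 proves the main result and also gives a closed-form example with one hole. Section 4 treats higher dimensions.

### Notation and definitions

An *inclusion* is a bounded connected open set $\omega\subset\mathbf R^n$. All quantities below are translation invariant, so we do not insist that $0\in\omega$. A *symmetry* of $\omega$ is a Euclidean isometry preserving it. The Beppo-Levi space $\dot{BL}(\mathbf R^n)$ consists of the $H^1_{\rm loc}$ functions with gradient in $L_2$, modulo constants. It contains $C_c^\infty$ as a dense subspace. We identify $\mathbf R^2$ with $\mathbf C$.

## 2 Preliminaries on the dependence on the frame

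### 2.1 The polarisation tensor

For $k>0$ let $\sigma=1+(k-1)\chi_\omega$. For $\xi\in\mathbf R^n$ let $K_\xi\in\dot{BL}(\mathbf R^n)$ solve
$$\int_{\mathbf R^n}\sigma\nabla K_\xi\cdot\nabla v=-(k-1)\int_\omega\xi\cdot\nabla v\qquad\text{for all }v\in\dot{BL}(\mathbf R^n).\tag{2.1}$$
The polarisation tensor is the symmetric matrix given by
$$\mathbb P_\omega(k)\xi=(k-1)\int_\omega(\xi+\nabla K_\xi).$$
Equivalently,
$$\xi\cdot\mathbb P_\omega(k)\xi=\min_v\Big\{\int_{\mathbf R^n}|\nabla v|^2+(k-1)\int_\omega|\xi+\nabla v|^2\Big\},\tag{2.2}$$
where the minimum is attained at $K_\xi$. The tensor commutes with the linear part of every symmetry. It is therefore scalar if the symmetry group is irreducible.

Let $u_0,p_0$ be the state and adjoint state of [8], assumed as there to be $C^1$ near $q\in M\setminus\overline\Omega$. For $q\in\Omega$ one exchanges the two materials.

**Lemma 2.1.** *Let $\xi=V^\top\nabla^Mu_0(q)$, $\eta=V^\top\nabla^Mp_0(q)$ and $k=\beta_1/\beta_2$. Then*
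$$\begin{aligned}d\mathcal J(\Omega)(q)={}&\frac{\beta_2}{|\omega|}\,\eta\cdot\mathbb P_\omega(k)\xi+\frac{\alpha_2}{|\omega|}\,\xi\cdot\big(\mathbb P_\omega(k)-(k-1)\mathbb P_\omega'(k)\big)\xi\\&+(\gamma_1-\gamma_2)u_0(q)p_0(q)-(f_1-f_2)p_0(q).\end{aligned}$$

*Proof.* By [8, Section 3], the derivative is the sum of the second line above and $(\beta_1-\beta_2)|\omega|^{-1}\int_\omega\xi\cdot(\eta+\nabla Q)$. Here $Q\in\dot{BL}(\mathbf R^n)$ solves
$$\beta_2\int\sigma\nabla Q\cdot\nabla v=-(\beta_1-\beta_2)\int_\omega\eta\cdot\nabla v-\alpha_2\int\nabla K_\xi\cdot\nabla v\qquad\text{for all }v.$$
Testing this with $K_\xi$, and (2.1) with $Q$, gives
$$(\beta_1-\beta_2)\int_\omega\xi\cdot\nabla Q=(\beta_1-\beta_2)\int_\omega\eta\cdot\nabla K_\xi+\alpha_2\int|\nabla K_\xi|^2 .$$
Differentiating (2.2) in $k$ gives $\xi\cdot\mathbb P_\omega'\xi=\int_\omega|\xi+\nabla K_\xi|^2$. Hence $\int|\nabla K_\xi|^2=\xi\cdot(\mathbb P_\omega-(k-1)\mathbb P_\omega')\xi$. ∎

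The frame thus enters through $V\mathbb P_\omega(\cdot)V^\top$, which is independent of $V$ exactly when $\omega$ is isotropic. On a surface of non-zero Euler characteristic, isotropy is needed even to make this tensor continuous in $q$ for every $k$. Otherwise its eigenspaces would form a line field.

### 2.2 The Grunsky operator

Let $n=2$. Let $\mathcal X$ be the Banach space of complex sequences $x=(x_m)_{m\ge1}$ with $\|x\|=\sum2^m|x_m|<\infty$, and let $e_m$ be its coordinate vectors. We write
$$\langle x,y\rangle=\sum m\,x_m\overline{y_m},\qquad x(\zeta)=\sum x_m\zeta^{-m}.$$
For $\|b\|\le1/10$ put $\Phi_b(\zeta)=\zeta+b(\zeta)$, which is holomorphic in $|\zeta|>1/2$. Then
$$\frac{\Phi_b(\zeta)-\Phi_b(\zeta')}{\zeta-\zeta'}=1-B_b,\qquad B_b=\sum_{m,l\ge1}b_{m+l-1}\,\zeta^{-m}\zeta'^{-l}.$$
For $|\zeta|,|\zeta'|\ge1$ we have $|B_b|\le\frac12\|b\|$ and $|\zeta\Phi_b''|\le\frac32\|b\|$. So $\Phi_b$ is injective on $|\zeta|\ge1$, and $\operatorname{Re}(1+\zeta\Phi_b''/\Phi_b')>0$ there. It maps $|\zeta|>1$ onto the exterior of a convex domain $\omega_b$, whose boundary is analytic and positively curved.

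Define the Grunsky coefficients $c_{ml}$ and two *antilinear* operators by
$$-\log(1-B_b)=\sum_{m,l\geq1} c_{ml}\zeta^{-m}\zeta'^{-l},\qquad (A_bx)_m=\sum_l l\,c_{ml}\overline{x_l},\qquad (H_bx)_m=\sum_l l\,b_{m+l-1}\overline{x_l}.$$
The norm $\sum2^m(1+l)|c_{ml}|$ on double series is submultiplicative, and it bounds the norm of the associated operator on $\mathcal X$. The series $B_b$ has norm at most $6\|b\|$. Hence $\|A_b\|\le-\log(1-6\|b\|)<1$. Moreover,
$$\mathcal A(t,b)=t^{-1}A_{tb},\qquad \mathcal A(0,b)=H_b,$$
is a real-analytic operator-valued function of $(t,b)\in\mathbf R\times\mathcal X$ on $\{|t|\|b\|<1/10\}$. Note also that $A_be_1=b$.

Each of these operators $A$ satisfies $\langle Ax,y\rangle=\langle Ay,x\rangle$. In particular $A^2$ is complex linear, Hermitian and non-negative. We define the odd moments
$$\mu_j(A)=\langle A^{2j+1}e_1,e_1\rangle,\qquad j\ge0 .$$
The link between Grunsky coefficients and transmission problems is classical [18]; for polarisation tensors see [5]. We prove the version we need.

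**Lemma 2.2.** *If $\mu_j(A_b)=0$ for all $j\ge0$, then $\omega_b$ is isotropic.*

*Proof.* Write $A=A_b$ and $\tau=(k-1)/(k+1)$. For $\xi\in\mathbf C$ put
$$x=\frac2{k+1}\sum_{j\ge0}\tau^jA^j(\xi e_1),\qquad y=x+Ax-\xi e_1 .$$
Then $k(Ax-x)=y-\xi e_1$.

The Faber polynomials satisfy $F_l(\Phi_b(\zeta))=\zeta^l+l\sum_mc_{ml}\zeta^{-m}$; see [17, Chapter 3]. They are therefore $O((3/2)^l)$ on a neighbourhood of $\overline{\omega_b}$, and $f=\sum\overline{x_l}F_l$ is holomorphic there. Define $\tilde f$ outside $\omega_b$ by $\tilde f(\Phi_b(\zeta))=\bar\xi\zeta+y(\zeta)$. On $|\zeta|=1$,
$$f\circ\Phi_b=\overline{x(\zeta)}+(Ax)(\zeta),\qquad \tilde f\circ\Phi_b=\overline{\xi e_1(\zeta)}+y(\zeta).$$
So $\operatorname{Re}f=\operatorname{Re}\tilde f$ and $k\operatorname{Im}f=\operatorname{Im}\tilde f$ on $\partial\omega_b$. By the Cauchy–Riemann equations, these are the transmission conditions for (2.1). Since $\tilde f-\bar\xi z$ is holomorphic at infinity, we obtain $\xi+\nabla K_\xi=\overline{f'}$ in $\omega_b$.

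Stokes' theorem gives
$$\int_{\omega_b}f'=\frac1{2i}\oint_{\partial\omega_b}\bar z\,df=\pi\big(\overline{x_1}-\langle Ax,b\rangle\big)=\pi\,\overline{\langle(I-A^2)x,e_1\rangle}.$$
Consequently
$$\mathbb P_{\omega_b}(k)\xi=2\pi\sum_{j\ge0}\tau^{j+1}\big\langle(I-A^2)A^j(\xi e_1),e_1\big\rangle .$$
The terms with even $j$ are fixed real multiples of $\xi$. The term with $j=2l+1$ is a multiple of $\bar\xi(\mu_l-\mu_{l+1})$, and so vanishes. ∎

## 3 Construction of frame-independent inclusions on surfaces

Let $\mathcal T_r$ be the real span of $\cos m\theta$ and $\sin m\theta$ for $m=3,5,\dots,2r+1$.

**Theorem 3.1.** *Let $r\ge2$. For every $\nu\in\mathcal T_r$ outside a proper algebraic subset, there is an analytic family of planar inclusions $\omega(t)$, $|t|<t_0$, with the following properties.*

(a) *$\omega(0)$ is the unit disc, and the normal velocity of the boundary at $t=0$ is $\nu$.*

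(b) *Each $\omega(t)$ is convex, with real-analytic boundary of positive curvature.*

(c) *For $t\ne0$, the only symmetry of $\omega(t)$ is the identity.*

(d) *$\mathbb P_{\omega(t)}(k)$ is scalar for every $k>0$.*

*In particular, the topological derivative with respect to $\omega(t)$ is independent of the frame on every surface, for all material parameters and all $\alpha_1,\alpha_2$.*

**Remark 3.2.** Up to translations, $\bigcup_r\mathcal T_r$ is dense among the velocities with $\nu(\theta+\pi)=-\nu(\theta)$. These are the infinitesimal deformations that preserve the width of the disc.

For such velocities, the odd moments of the linearised operator $H_b$ vanish by parity. The nonlinear terms in $A_b$ destroy the parity, and infinitely many moments have to be corrected. We therefore impose an additional equation, which makes the moments satisfy a finite recursion.

### 3.1 Reduction to finitely many moments

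Let $r\ge1$ and $N=2r$. Put
$$E_o=\operatorname{span}(e_1,e_3,\dots,e_{N-1}),\qquad E_e=\operatorname{span}(e_2,e_4,\dots,e_N),\qquad E=E_o\oplus E_e,$$
with complex spans. We identify $h\in E_e$ with $\nu=\operatorname{Re}\sum h_me^{-i(m+1)\theta}\in\mathcal T_r$. Corrections to $h$ will lie in $Y=Y_0\oplus Y_1$, where
$$Y_0=\operatorname{span}(e_1,e_3,\dots,e_{2N-1}),\qquad Y_1=\{g\in\mathcal X:\ g_m=0\text{ for }m<2N\}.$$

Fix $h\in E_e$. For $g\in Y$, $a=(a_0,\dots,a_{r-1})\in\mathbf C^r$ and small $t$, write $\mathcal A=\mathcal A(t,h+g)$ and $a_r=1$. Define $\mathcal F=(\mathcal F_1,\mathcal F_2)$, with values in $\mathcal X\times\mathbf C^r$, by
$$\mathcal F_1(t,g,a)=\sum_{l=0}^ra_l\mathcal A^{2l}e_1,\qquad \mathcal F_2(t,g,a)=\big(\mu_0(\mathcal A),\dots,\mu_{r-1}(\mathcal A)\big).$$
For every $j\ge0$ we have
$$\sum_{l=0}^r\overline{a_l}\,\mu_{j+l}(\mathcal A)=\langle\mathcal A^{2j+1}\mathcal F_1,e_1\rangle.\tag{3.1}$$
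Hence $\mathcal F=0$ implies that all odd moments of $\mathcal A$ vanish.

The operator $H=H_h$ maps $\mathcal X$ into $E$, $E_o$ into $E_e$, and $E_e$ into $E_o$. So all its odd moments vanish. Let $a^0$ be the coefficient vector of the characteristic polynomial of $H^2|_{E_o}$. By the Cayley–Hamilton theorem,
$$\mathcal F(0,0,a^0)=0.$$
On $E$ the matrix of $H$ is anti-triangular. Therefore, if $h_N\ne0$,
$$H|_E\text{ is bijective},\qquad He_N=Nh_Ne_1.\tag{3.2}$$

### 3.2 Variation of the moments

Put $\dot\mu_j(h;g)=\frac{d}{ds}\mu_j(H_{h+sg})|_{s=0}$, with $s$ real.

**Definition 3.3.** We call $h\in E_e$ *regular* if

(i) $h_N\ne0$;

(ii) $e_1$ is a cyclic vector for $H_h^2|_{E_o}$;

(iii) the only $g\in Y_0$ with $\dot\mu_j(h;g)=0$ for all $j\ge0$ is $g=0$.

Assume (i) and (ii). Then $H^2|_{E_o}$ has simple eigenvalues $\lambda_1^2,\dots,\lambda_r^2$, with $0<\lambda_1<\dots<\lambda_r$. Choose orthonormal eigenvectors $\varphi_m$ such that $e_1=\sum w_m\varphi_m$ with all $w_m>0$. The vectors $\psi_m=H\varphi_m/\lambda_m$ form an orthonormal basis of $E_e$, and $H\psi_m=\lambda_m\varphi_m$.

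**Lemma 3.4.** *Assume (i) and (ii), and let $g\in Y_0$ satisfy $\dot\mu_j(h;g)=0$ for all $j$. Then $g_{2N-1}=0$, and*
$$\langle H_g\varphi_m,\varphi_m\rangle+\overline{\langle H_g\psi_m,\psi_m\rangle}=0,\qquad m=1,\dots,r.\tag{3.3}$$

*Proof.* The product rule and the symmetry of $H$ give
$$\dot\mu_j=\sum_{m+l=j}\langle H_gH^{2m}e_1,H^{2l}e_1\rangle+\sum_{m+l=j-1}\overline{\langle H_gH^{2m+1}e_1,H^{2l+1}e_1\rangle},$$
where $m,l\ge0$. Set $S_{ml}=\langle H_g\varphi_m,\varphi_l\rangle$ and $S'_{ml}=\overline{\langle H_g\psi_m,\psi_l\rangle}$. Summing geometric series, we find for large $s$ that
$$\sum_{j\ge0}\dot\mu_js^{-j-1}=\sum_{m,l=1}^rw_mw_l\,\frac{sS_{ml}+\lambda_m\lambda_lS'_{ml}}{(s-\lambda_m^2)(s-\lambda_l^2)} .$$
By hypothesis this rational function vanishes identically. The coefficient of its double pole at $\lambda_m^2$ is $w_m^2\lambda_m^2(S_{mm}+S'_{mm})$, which proves (3.3).

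Its value at $s=0$ is $\overline{\langle H_gx,x\rangle}$, where $x=\sum w_m\lambda_m^{-1}\psi_m$. Since $Hx=e_1$, (3.2) shows that $x$ is a non-zero multiple of $e_N$. The identity
$$\langle H_ge_m,e_m\rangle=m^2g_{2m-1}\tag{3.4}$$
now gives $g_{2N-1}=0$. ∎

**Lemma 3.5.** *For every $r\ge1$, the non-regular $h$ form a proper real algebraic subset of $E_e$.*

*Proof.* Each of (i)–(iii) fails exactly when a family of polynomials in $\operatorname{Re}h,\operatorname{Im}h$ vanishes. For (iii), these are the maximal minors of the real-linear map $g\mapsto(\dot\mu_j)_{j\ge0}$. It remains to find one regular $h$, which we do by induction on $r$.

For $r=1$ take $h=e_2$. Conditions (i) and (ii) are clear. Condition (iii) follows from $\dot\mu_0=g_1$ and Lemma 3.4.

Let $r\ge2$. For $h=e_{N-2}+e_N$, the matrix of $H_h^2$ in the basis $e_1,e_3,\dots,e_{N-1}$ is tridiagonal with non-zero off-diagonal entries. So (i) and (ii) hold at this point, and hence on a dense subset of $E_e$.

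Let $h'$ be regular for $r-1$, and choose $h^\iota\to h'$ in $E_e$ satisfying (i) and (ii). Suppose that (iii) fails for every $h^\iota$, with $g^\iota\in Y_0$ of norm one. Along a subsequence,
$$g^\iota\to g\ne0,\qquad \varphi_1^\iota\to\varphi\ne0,\qquad\psi_1^\iota\to\psi\neq0 .$$
By (3.2) for $r-1$, the kernel of $H_{h'}$ in $E$ is $\operatorname{span}(e_{N-1},e_N)$. Hence $\lambda_1^\iota\to0$, and so $\varphi\in\mathbf Ce_{N-1}$ and $\psi\in\mathbf Ce_N$.

Lemma 3.4 gives $g_{2N-1}=0$. Passing to the limit in (3.3) with $m=1$ and using (3.4), we also get $g_{2N-3}=0$. Thus $g$ lies in the space $Y_0$ belonging to $r-1$. By continuity, $\dot\mu_j(h';g)=0$ for all $j$. This contradicts the regularity of $h'$. ∎

### 3.3 Solution of the nonlinear problem

**Lemma 3.6.** *If $h$ is regular, then $L=\partial_{(g,a)}\mathcal F(0,0,a^0)$ is an isomorphism of real Banach spaces from $Y\times\mathbf C^r$ onto $\mathcal X\times\mathbf C^r$.*

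*Proof.* At $t=0$ we can write
$$\mathcal F_1=a_0e_1+H_{h+g}\,y,\qquad y=\sum_{l=1}^r\overline{a_l}\,H_{h+g}^{2l-1}e_1 .$$
At the base point we have $y\in E$ and $Hy=-a_0^0e_1$. Here $a^0_0=\pm\det(H^2|_{E_o})\ne0$. By (3.2), $y=y_Ne_N$ with $y_N\ne0$.

The first component of $L(\dot g,\dot a)$ is $\dot a_0e_1+H\dot y+H_{\dot g}y$. Since $H$ takes values in $E$, its entries with index $m>N$ are
$$N\,\overline{y_N}\,\dot g_{m+N-1}.$$
This tail map vanishes on $Y_0\times\mathbf C^r$. It is an isomorphism from $Y_1$ onto the sequences in $\mathcal X$ supported in $m>N$. So $L$ is block triangular, and it suffices to treat its restriction
$$Y_0\times\mathbf C^r\to E\times\mathbf C^r .$$
Both spaces have real dimension $6r$, so we only need injectivity.

Suppose that $L(\dot g,\dot a)=0$ with $\dot g\in Y_0$. Then $\dot\mu_j(h;\dot g)=0$ for $j<r$. Since $\mathcal F_1$ and all odd moments vanish at the base point, differentiating (3.1) gives $\sum_l\overline{a_l^0}\,\dot\mu_{j+l}=0$ for all $j$. Hence all $\dot\mu_j$ vanish, and $\dot g=0$ by (iii). Finally $\sum_{l<r}\dot a_lH^{2l}e_1=0$, so $\dot a=0$ by (ii). ∎

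*Proof of Theorem 3.1.* Let $h$ be regular with $\operatorname{Im}(h_2^5\,\overline{h_4}^{\,3})\ne0$. By Lemma 3.5, this excludes only a proper algebraic subset. Lemma 3.6 and the analytic implicit function theorem give $g(t)\in Y$ and $a(t)$ with $g(0)=0$ and $\mathcal F(t,g(t),a(t))=0$. Set
$$b=t\,(h+g(t)),\qquad\omega(t)=\omega_b .$$
For small $t$, (a) and (b) hold by Section 2.2. By (3.1) we have $\mu_j(A_b)=t^{2j+1}\mu_j(\mathcal A)=0$ for all $j$, so Lemma 2.2 gives (d).

For (c) we use the uniqueness of the exterior conformal map. A symmetry $z\mapsto\lambda z+z_0$ forces $z_0=0$ and $\lambda^{m+1}b_m=b_m$ for all $m$. A symmetry $z\mapsto\lambda\bar z+z_0$ forces $\lambda^{m+1}\overline{b_m}=b_m$ for all $m$. Since $g(t)\in Y$, we have $b_2=th_2\ne0$ and $b_4=th_4\ne0$.

In the first case $\lambda^3=\lambda^5=1$, so $\lambda=1$. In the second case $(h_2/\overline{h_2})^5=\lambda^{15}=(h_4/\overline{h_4})^3$, which we have excluded. The last assertion of the theorem follows from Lemma 2.1. ∎

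### 3.4 An explicit example

Allowing one hole gives an example in closed form. Its only symmetries are $\pm I$, which place no restriction on the tensor.

The proof uses transplantation, a method from spectral geometry [4]. Ammari and Colbrook [1] transplanted through a polynomial correspondence to obtain two domains with the same Neumann–Poincaré spectrum. Here we transplant a domain to itself, in a way that rotates linear functions by a right angle.

**Proposition 3.7.** *Let $R(z)=z^6+6z^2-3z^{-2}$. For every bounded open $D\subset\mathbf C$, the set $\omega=R^{-1}(D)$ has a scalar polarisation tensor at every contrast. For $D=\{|w-1-i|<10\}$, it is a doubly connected analytic domain with symmetry group $\{\pm I\}$.*

*Proof.* Expanding shows that
$$y^2z^2\big(R(y)-R(z)\big)=(y^2-z^2)\,G_+G_-,\qquad G_\pm=yz(y^2-z^2)\pm i\sqrt3\,(y^2z^2+1).$$
Define
$$Tv(y)=\sum_{z:\,G_+(y,z)=0}v(z),\qquad T^*v(z)=\sum_{y:\,G_+(y,z)=0}v(y).$$
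Since $R'=6(z^4+1)^2/z^3$, the finite critical values of $R$ are $\pm8i$. Let $z_1,\dots,z_8$ be the branches of $R^{-1}$ on a simply connected open set of full measure that avoids these values.

The branches are distinct at every point, so each pair $(z_m,z_l)$ annihilates exactly one of the three factors throughout this set. Thus $T$ acts on the vector $(v\circ z_l)_l$ by a constant real matrix, and $T^*$ by its transpose. Conformal invariance of the Dirichlet integral gives
$$\int_U\nabla Tv\cdot\nabla v'=\int_U\nabla v\cdot\nabla T^*v'\qquad\text{for }U=\omega\text{ and }U=\mathbf C.\tag{3.5}$$
It also shows that $T$ and $T^*$ are bounded on $\dot{BL}(\mathbf R^2)$, because finite sets are removable for this space.

The roots of the cubic $G_+(y,\cdot)$ sum to $i\sqrt3\,y$, and those of $G_+(\cdot,z)$ sum to $-i\sqrt3\,z$. For $\ell_\xi(z)=\operatorname{Re}(\bar\xi z)$ this means
$$T\ell_\xi=-\sqrt3\,\ell_{i\xi},\qquad T^*\ell_\xi=\sqrt3\,\ell_{i\xi}.$$
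Testing (2.1) with $T^*v$ now gives $TK_\xi=-\sqrt3\,K_{i\xi}$. Apply (3.5) on $\omega$ with $v=\ell_\xi+K_\xi$ and $v'=\ell_\eta$. The result is $-\eta\cdot\mathbb P_\omega(i\xi)=(i\eta)\cdot\mathbb P_\omega\xi$. So the symmetric matrix $\mathbb P_\omega$ commutes with multiplication by $i$, and is scalar.

Let $c=1+i$ and $D=\{|w-c|<10\}$. This disc contains $\pm8i$. Hence the complement of $\omega$ in the Riemann sphere consists of two disjoint closed analytic discs, around the poles $0$ and $\infty$.

A symmetry fixes the centroid $0$ and preserves the Green function $\frac16\log(|R-c|/10)$ of the disc around $\infty$. For $z\mapsto\lambda z$ this gives $R(\lambda z)-c=\lambda^6(R(z)-c)$, so $\lambda^4=\lambda^6=1$ and $\lambda=\pm1$. For $z\mapsto\lambda\bar z$ it gives $\lambda^4=1$ and $\bar c=\bar\lambda^6c=\pm c$, which is false. ∎

## 4 Results in higher dimensions

### 4.1 Connected inclusions in every dimension

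Since [8] assumes no regularity of $\partial\omega$, the next theorem answers the question for that class in every dimension. The examples have infinitely many holes.

**Theorem 4.1.** *For every $n\ge2$ there is an isotropic inclusion in $\mathbf R^n$ whose only symmetry, even modulo null sets, is the identity.*

We use the piecewise quadratic obstacles of Liu, James and Leo [14, 15]. The additional step is to make a single connected coating fill a ball, apart from its holes.

*Proof.* Let $B$ be the unit ball and $\Psi=\frac18(1-|x|^2)_+^2$, so that $\Delta\Psi\le1$. Let $Z\subset B$ be the vertex set of an $n$-simplex with pairwise different edge lengths.

Fix a small $\delta>0$. Cover $B$ by a locally finite family of distinct balls of the form $B(x,\delta(1-|x|))$, and add the balls of radius $2\delta$ centred at $Z$. Call all these balls $B(x_j,r_j)$, and put
$$\phi_j=\tfrac12(r_j^2-|x-x_j|^2),\qquad\phi=\max(0,\sup\nolimits_j\phi_j).$$
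For small $\delta$ the closed balls lie in $B$, and $\phi\le\Psi$. The function $\phi$ is Lipschitz, positive in $B$, and maximal exactly on $Z$. Moreover $\phi+|x|^2/2$ is convex.

Let $\psi$ minimise $\int(\frac12|\nabla\psi|^2+\psi)$ over $\{\psi\in H^1_0(2B):\psi\ge\phi\}$. We use the following standard facts for Lipschitz semiconvex obstacles [3], [7, Chapter 1]:

- $\psi\in W^{2,\infty}_{\rm loc}$, and $\Delta\psi=1$ where $\psi>\phi$;
- $\psi\le v$ for every $v\in H^1(2B)$ with $v\ge\phi$ and $\Delta v\le1$.

Thus $\psi\le\Psi$ and $\psi\le\max\phi$. Extend $\psi$ by zero and set
$$C_j=\{\psi=\phi_j\},\qquad C=\bigcup\nolimits_jC_j,\qquad\omega=B\setminus C .$$
The sets $C_j$ are compact and locally finite in $B$, so $\omega$ is open. They are disjoint, because $\psi$ is $C^1$ and two different paraboloids $\phi_j$ cannot be tangent. Furthermore,
$$D^2\psi=-I\ \text{ a.e. on }C,\qquad\Delta\psi=\chi_\omega-n\chi_C\ \text{ in }\mathbf R^n.\tag{4.1}$$
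In particular $|\omega|=n|C|>0$.

*Connectedness.* The function $\psi-\phi_j$ is non-negative and subharmonic, with zero set $C_j$. By the maximum principle, $\mathbf R^n\setminus C_j$ has no bounded component, and so is connected. Alexander duality for closed sets [20, Section 6.9] gives
$$\tilde H_0(B\setminus C)\cong\check H_c^{n-1}(C)\cong\bigoplus\nolimits_j\check H^{n-1}(C_j)\cong\bigoplus\nolimits_j\tilde H_0(\mathbf R^n\setminus C_j)=0 .$$

*Symmetries.* A connected subset of $C$ lies in a single $C_j$. So every radial segment ending on $\partial B$ meets $\omega$, and the convex hull of the support of $\chi_\omega$ is $\overline B$. A symmetry modulo null sets therefore preserves $B$. By (4.1) it also preserves the compactly supported function $\psi$. Since $\psi$ has no local maximum in $\omega$, its set of maximum points is $Z$. Hence the symmetry preserves $Z$, and is the identity.

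*Isotropy.* Let $\mathcal N$ be the Newtonian potential with $\Delta\mathcal N=\chi_B$. Then $D^2\mathcal N\in L_2$, and $D^2\mathcal N=I/n$ in $B$. For each $k>0$, the system
$$\mu=\big(1+(n-1)k\big)\lambda,\qquad (k-1)(1+\mu/n)+k\lambda+\mu=0$$
has a unique solution $(\lambda,\mu)$. Put $K=\partial_\xi(\lambda\psi+\mu\mathcal N)$ and $w=k\lambda\psi+\mu\mathcal N$. Then
$$\sigma(\xi+\nabla K)-\xi=\nabla\partial_\xi w-\xi\,\Delta w .$$
This is immediate outside $B$. By (4.1), it reduces to the first equation of the system on $C$ and to the second on $\omega$.

The right-hand side is a divergence-free $L_2$ field, so $K=K_\xi$. Subtracting $\nabla K$ and integrating gives
$$\mathbb P_\omega(k)\xi=\int\big((k-1)\lambda\nabla\partial_\xi\psi-\xi\Delta w\big)=-\mu|B|\,\xi.\qquad∎$$

### 4.2 Convex inclusions

Identify $\mathbf R^6$ with the real $2\times3$ matrices $X$. The group $\Gamma=O(2)\times O(3)$ acts irreducibly on this space. We use the classical isoparametric quartic (see [16])
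$$F(X)=8\det(XX^\top)-|X|^4 .$$

**Theorem 4.2.** *Let $n=6j$ with $j\ge2$, and write $x=(X_1,\dots,X_j)$. For small $\delta>0$, the inclusion*
$$\omega=\Big\{|x|^4+\delta\Big(-F(X_1)+\sum_{l\ge2}F(X_l)\Big)<1\Big\}$$
*is strictly convex, analytic and isotropic. All its symmetries preserve the subspace $\{X_1=0\}$.*

For $(X,y)\in\mathbf R^6\times\mathbf R^{n-6}$ put $\rho_\pm(X,y)=(|X|^2,\pm F(X),y)$.

**Lemma 4.3.** *If $D$ is open and the sets $\omega_\pm=\rho_\pm^{-1}(D)$ are bounded, then $\mathbb P_{\omega_+}=\mathbb P_{\omega_-}$.*

*Proof.* We have $\nabla F=12|X|^2X-16XX^\top X$. Both $G=F$ and $G=-F$ satisfy
$$\begin{gathered}X\cdot\nabla G=4G,\qquad|\nabla G|^2=16|X|^6,\qquad\Delta G=0,\\ D^2G\,X=3\nabla G,\qquad D^2G\,\nabla G=48|X|^4X,\qquad|D^2G|^2=480|X|^4.\end{gathered}\tag{4.2}$$
The first line is a direct computation, and the second follows by differentiating it.

A homogeneous polynomial $P$ of degree $m$ satisfies $\int_{S^5}\Delta P=m(m+4)\int_{S^5}P$. Since $\Delta F^l=16l(l-1)|X|^6F^{l-2}$, all odd powers of $F$ have mean zero on $S^5$. The distribution of $F$ on $S^5$ is therefore symmetric. So $\rho_+$ and $\rho_-$ push Lebesgue measure forward to the same measure.

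By $\Gamma$-invariance, both tensors are block diagonal with a scalar first block. The second block is given by (2.2) with $\xi\in\mathbf R^{n-6}$. The trace of the first block is the infimum of
$$\int|\nabla W|^2+(k-1)\int_{\omega_\pm}\big(6+2\operatorname{div}_XW+|\nabla W|^2\big)\tag{4.3}$$
over fields $W:\mathbf R^n\to\mathbf R^6$. In both problems it suffices, by density, to use polynomials multiplied by radial cut-offs. By convexity we may average over $\Gamma$, which makes $v$ invariant and $W$ equivariant.

Every orbit contains a diagonal matrix, with entries $s_1,s_2$. Invariant polynomials are symmetric in $s_1^2,s_2^2$, and hence are polynomials in $|X|^2$ and $F$. Signed permutations force an equivariant polynomial to be diagonal at such a matrix, with entries $s_1P(s_1^2,s_2^2)$ and $s_2P(s_2^2,s_1^2)$. Write $P=P_0+s_1^2P_1$ with $P_0,P_1$ symmetric. The field is then $P_0X+P_1XX^\top X$. It is therefore enough to use
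$$v=a\circ\rho_\pm,\qquad W=(a\circ\rho_\pm)X\pm(b\circ\rho_\pm)\nabla F,\qquad a,b\in C_c^\infty .$$
By the chain rule and (4.2), the integrands of (2.2) and (4.3) have the form $\Theta\circ\rho_\pm$, with $\Theta$ independent of the sign. So the infima agree. ∎

*Proof of Theorem 4.2.* For small $\delta$, the boundary is an analytic radial graph that is $C^2$-close to the sphere. Changing the sign of $F(X_1)$ gives a domain invariant under $\Gamma^j$ and under permutations of the blocks. These generate an irreducible group, so that domain is isotropic. By Lemma 4.3, so is $\omega$.

A symmetry of $\omega$ fixes the centroid $0$, and so preserves the cone $\Lambda$ over the boundary points farthest from $0$. We have $|F(X)|\le|X|^4$. Hence the points of $\Lambda$ have at most one non-zero block. This block is either $X_1$, with $X_1X_1^\top$ scalar, or an $X_l$ of rank one with $l\ge2$.

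Every linear subspace contained in $\Lambda$ lies in one block. For $l\ge2$, the matrices with a fixed one-dimensional column space give three-dimensional subspaces of $\Lambda$, and these span the block. The first block contains no three-dimensional subspace of $\Lambda$. On such a subspace, the map from the first row to the second would be an invertible skew-symmetric map of $\mathbf R^3$, which is impossible.

Thus $\{X_1=0\}$ is the span of the three-dimensional subspaces of $\Lambda$, and every symmetry preserves it. ∎

## Conclusion

Frame independence of the topological derivative does not force any symmetry of the inclusion, in any dimension $n\ge2$. On surfaces this remains true for strictly convex analytic inclusions arbitrarily close to the disc.

For $n\ge3$, our examples with trivial symmetry group have infinitely many holes, and our smooth examples require $n=12,18,24,\dots$. We do not know whether a smooth isotropic inclusion in $\mathbf R^3$ must have an irreducible symmetry group.

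## References

1. H. Ammari, M. J. Colbrook, *On the planar Neumann–Poincaré inverse spectral problem*, arXiv:2610.29661.
2. H. Ammari, H. Kang, *Polarization and Moment Tensors*, Springer, 2007.
3. H. Brezis, D. Kinderlehrer, *The smoothness of solutions to nonlinear variational inequalities*, Indiana Univ. Math. J. 23 (1974).
4. P. Buser, J. Conway, P. Doyle, K.-D. Semmler, *Some planar isospectral domains*, Int. Math. Res. Not. (1994).
5. D. Choi, J. Kim, M. Lim, *Analytical shape recovery of a conductivity inclusion based on Faber polynomials*, Math. Ann. 381 (2021).
6. H. A. Eschenauer, V. V. Kobelev, A. Schumacher, *Bubble method for topology and shape optimization of structures*, Struct. Optim. 8 (1994).
7. A. Friedman, *Variational Principles and Free-Boundary Problems*, Wiley, 1982.
8. P. Gangl, K. Sturm, *Topological derivative for PDEs on surfaces*, arXiv:2005.09011.
9. R. Griesmaier, M. Hanke, *Polarization tensors of planar domains as functions of the admittivity contrast*, arXiv:1410.4916.
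10. Z. Hashin, S. Shtrikman, *A variational approach to the theory of the effective magnetic permeability of multiphase materials*, J. Appl. Phys. 33 (1962).
11. H. Kang, E. Kim, G. W. Milton, *Inclusion pairs satisfying Eshelby's uniformity property*, SIAM J. Appl. Math. 69 (2008).
12. H. Kang, X. Li, S. Sakaguchi, *Polarization tensor vanishing structure of general shape: existence for small perturbations of balls*, arXiv:1911.07250.
13. H. Kang, G. W. Milton, *Solutions to the conjectures of Pólya–Szegő and Eshelby*, arXiv:math/0609374.
14. L. P. Liu, *Solutions to the Eshelby conjectures*, Proc. R. Soc. A 464 (2008).
15. L. Liu, R. James, P. Leo, *New extremal inclusions and their applications to two-phase composites*, arXiv:2107.04088.
16. H. F. Münzner, *Isoparametrische Hyperflächen in Sphären*, Math. Ann. 251 (1980).
17. Ch. Pommerenke, *Univalent Functions*, Vandenhoeck & Ruprecht, 1975.
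18. M. Schiffer, *Fredholm eigenvalues and Grunsky matrices*, Ann. Polon. Math. 39 (1981).
19. J. Sokołowski, A. Żochowski, *On the topological derivative in shape optimization*, SIAM J. Control Optim. 37 (1999).
20. E. H. Spanier, *Algebraic Topology*, McGraw-Hill, 1966.
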